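# Entropic Optimal Transport at Grid Scale Temperature, Lattice Resonances and a Three-Halves Law

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Sparse Sinkhorn solvers obtain an almost linear memory footprint by tying the temperature to the grid step, $\varepsilon=\kappa h^2$. This is the endpoint excluded from Berman's joint convergence theorem, which would predict an error $h^2\log(1/h)$ on the potentials. We show that this prediction fails and find the correct exponent. We consider the quadratic cost on the torus in any dimension, uniform grids, and smooth positive densities satisfying an explicit generic transversality condition. For every fixed $\kappa>0$, every $b>0$ and small $h$, the uniform error lies between $c\,h^{3/2}$ and $C\,h^{3/2-b}$. This also holds under a minimum capacity constraint $\lambda=O(\varepsilon)$. The lower bound persists down to the exact linear program. In dimension one, the same upper bound at $\varepsilon=0$, if uniform over a certain one-parameter family of data, would imply Hardy's conjecture on the Gauss circle problem.

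**CONTENTS.** 1. Introduction. 2. Ellipticity at the grid scale. 3. The cell problem. 4. The upper bound. 5. The lower bound. 6. Zero temperature and the circle problem. 7. Conclusion.

## 1. INTRODUCTION

On a grid of step $h$, an entropic plan at temperature $\varepsilon\ge h^2$ spreads each point over roughly $(\varepsilon/h^2)^{d/2}$ targets. Sparse solvers such as those of [Schmitzer, 2019] and [Benamou and Martinet, 2020] therefore need almost linear memory when $\varepsilon$ is a fixed multiple of $h^2$. This paper determines the order of accuracy of the solution in that regime.

### 1.1. Optimal Transport (OT) on the torus

Let $\mu,\nu$ be positive $C^\infty$ probability densities on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let the cost $c$ be half the squared periodic distance. The Kantorovich potentials $(f^\star,g^\star)$ are smooth and unique up to a constant [Cordero-Erausquin, 1999]. The function
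$$\varphi(\xi)=\tfrac12|\xi|^2-f^\star(\xi)$$
is uniformly convex, the optimal map is $T=D\varphi$, and $\mu=\nu(T)\det D^2\varphi$. We may thus describe the data by $(\varphi,\nu)$.

### 1.2. Entropic OT and the capacity constraint

Let $h=1/n$ and $N=n^d$. Let $\mu_N,\nu_N$ be the probability measures on $h\mathbb Z^d/\mathbb Z^d$ with weights proportional to the values of $\mu,\nu$. Two grid functions $f,g$ define the plan
$$\gamma=\exp\big((f\oplus g-c)/\varepsilon\big)\,\mu_N\otimes\nu_N. \tag{1.1}$$

**Definition 1** (Admissible potentials). For $\varepsilon>0$, the pair $(f,g)$ is *admissible* if the marginals of $\gamma$ are $(1+O(h^2))\mu_N$ and $(1+O(h^2))\nu_N$ pointwise, with a fixed implied constant. For $\varepsilon=0$, it is admissible if it solves the dual linear program, and $\gamma$ then denotes an optimal plan. We set
$$\operatorname{Err}(f)=\max(f-f^\star)-\min(f-f^\star),$$
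the extrema being taken over the grid.

The limit of the Sinkhorn algorithm is admissible. Benamou and Martinet add the constraint $\gamma\ge\lambda\,\mu_N\otimes\nu_N$, which replaces the exponential in (1.1) by its maximum with $\lambda$. This changes each marginal by a relative amount at most $\lambda$. The potentials of their problem are therefore admissible when $\lambda=O(h^2)$.

### 1.3. Berman's theorem and its endpoint

For smooth data, [Berman, 2020] proves that Sinkhorn's algorithm reaches the error $O(\varepsilon\log(1/\varepsilon))$, provided $h\lesssim\varepsilon^{1/2+\delta}$ for some $\delta>0$. The best complexity estimate of [Benamou and Martinet, 2020] uses the endpoint $\delta=0$, and their computations take $\lambda=\varepsilon=4h^2$. At this endpoint the sums in the algorithm no longer converge to Gaussian integrals.

At the other extreme, [Wang, 2026] describes the Sinkhorn dynamics as $\varepsilon\to0$ for fixed discrete data, and leaves open the range between that regime and Berman's. Stability estimates give rates such as $h^{1/2}$ for maps and plans under weak regularity [Berman, 2021] [Li and Nochetto, 2021]. The grid error on the transport cost is studied in [Chizat et al., 2020]. We know of no earlier determination of the generic rate for the potentials at $\varepsilon\asymp h^2$.

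### 1.4. Our contribution and strategy

Call $\xi$ a *resonance* if $D^2\varphi(\xi)k\in\mathbb Z^d$ for some $k\in\mathbb Z^d\setminus\{0\}$. Resonances always exist, since every critical point of $k\cdot Df^\star$ is one. We assume that they are crossed transversally: for some $C_0$, all $k\in\mathbb Z^d\setminus\{0\}$ and all $0<s\le\frac12$,
$$\big|\{\xi\in\mathbb T^d:\operatorname{dist}(D^2\varphi(\xi)k,\mathbb Z^d)\le s\}\big|\le C_0|k|^{C_0}s^d\log^2(1/s). \tag{T}$$

**Theorem 1** (Three-halves law). *Let $d\ge1$ and let the data be as in section 1.1 and satisfy (T). Fix $\kappa>0$ and $b>0$, and take $\varepsilon=\kappa h^2$. There are $c,C>0$ such that, for small $h$, all admissible potentials satisfy*
$$c\,h^{3/2}\le\operatorname{Err}(f)\le C\,h^{3/2-b}.$$

In terms of the temperature, the error is $\varepsilon^{3/4+o(1)}$. Further cooling cannot improve the exponent.

**Theorem 2** (Lower bound down to zero temperature). *Let the data be as in section 1.1 and assume that $\partial_1f^\star$ has a nondegenerate critical point, which is true under (T). For every $\bar\kappa>0$ there is $c>0$ such that $\operatorname{Err}(f)\ge c\,h^{3/2}$ for small $h$, all $0\le\varepsilon\le\bar\kappa h^2$ and all admissible potentials.*

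Let $P(R)=\#\{k\in\mathbb Z^2:|k|\le R\}-\pi R^2$. Hardy's conjecture states that $P(R)=O(R^{1/2+b})$ for every $b>0$.

**Theorem 3** (Circle problem). *Let $d=1$ and $\varepsilon=0$. There is a smooth family of data, indexed by $\varrho$ in a nontrivial compact interval of $(0,\infty)$ and satisfying (T) uniformly, such that for every $b>0$ and all large $n\equiv2\pmod4$,*
$$\operatorname{Err}(f)\ge h^2\big(\tfrac14|P(\varrho n)|-C_bn^b\big).$$
*Hence the upper bound of theorem 1 at $\varepsilon=0$, for all $b$ and uniformly in $\varrho$, would imply Hardy's conjecture.*

**Proposition 4** (Genericity). *Let $V$ be the space of real trigonometric polynomials with frequencies $\pm e_i$ and $\pm(e_i+e_j)$. For any $\varphi$ as above and almost every small $v\in V$, the function $\varphi+v$ satisfies (T).*

*Proof.* At each $\xi$, the map $v\mapsto D^2v(\xi)$ is onto the symmetric matrices. If $v$ is uniform in a small ball, $D^2(\varphi+v)(\xi)k$ therefore has density $O(|k|^{-d})$ on a ball of radius $O(|k|)$. The expectation of the left side of (T) is then $O(s^d)$. Take $s=2^{-j}$, multiply by $|k|^{-d-1}2^{jd}j^{-2}$ and sum over $k$ and $j$. The sum is almost surely finite. □

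The mechanism behind theorem 1 is simple. The lattice creates a slope error of order $h$, which depends on the phase $T(\xi)/h$ modulo $\mathbb Z^d$. This error averages out except within distance $\sqrt h$ of a resonance, where it accumulates to $h^{3/2}$.

The problem is nonlinear and, for general $\kappa$, has no small parameter. The main step is proposition 11: the local solution is smooth in the phase, with an arbitrarily small loss, uniformly in the Hessian.

Several techniques are borrowed. Section 2 adapts the perturbation argument of [Caffarelli, 1990]; see [Goldman et al., 2021] and [Gvalani and Koch, 2026] for related large-scale regularity. Correctors and small divisors are classical in homogenization [Kozlov, 1978] [Avellaneda and Lin, 1987], as are differences along periods [Moser and Struwe, 1992]. The closest precedents for proposition 11 are [Niu and Zhuge, 2024], on linear equations without arithmetic assumptions, and [Armstrong et al., 2021], on linearized equations in random media.

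## 2. ELLIPTICITY AT THE GRID SCALE

In sections 2 to 4, $\kappa>0$ is fixed. Constants may depend on $\kappa$ and on the data.

### 2.1. Lattice units

Let $x$ range over $\mathbb Z^d$ and $y$ over $\mathbb Z^d-\theta$, where $\theta\in\mathbb T^d$. Given $\Phi:\mathbb Z^d\to\mathbb R$ of quadratic growth, define probability measures $p_y$ and their sums by
$$p_y(x)=e^{(x\cdot y-\Phi(x)-\Psi(y))/\kappa},\qquad \mathcal N[\Phi]=\sum_yp_y,\qquad \mathcal N_\nu[\Phi]=\sum_y\nu_0(y)p_y,$$
where $\Psi$ is the normalization. The function
$$\bar\Phi(x)=\kappa\log\sum_ye^{(x\cdot y-\Psi(y))/\kappa}$$
is convex on $\mathbb R^d$ and equals $\Phi+\kappa\log\mathcal N[\Phi]$ on $\mathbb Z^d$.

We write $\Phi=\varphi_0+u$ with $u$ bounded, in two settings. Each has a large scale $S$.

- **Grid setting.** Here $\theta=0$, $\varphi_0=h^{-2}\varphi(h\,\cdot)$, $\mu_0=\mu(h\,\cdot)$, $\nu_0=\nu(h\,\cdot)$ and $S=n$.
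- **Cell setting.** Here $\varphi_0=\frac12x\cdot Ax$ with $A\in D^2\varphi(\mathbb T^d)$, $\mu_0=\det A$, $\nu_0=1$, and $S=R$ is a free parameter. All estimates will be uniform in $A$ and $\theta$.

In both cases we put $\bar x_y=(D\varphi_0)^{-1}(y)$.

Admissible potentials converge uniformly to $(f^\star,g^\star)$, up to constants. Indeed, they are soft $c$-transforms up to $o(1)$, so we may extract uniform limits. These satisfy $f\oplus g\le c$, with equality on the support of a coupling of $\mu$ and $\nu$, and are therefore optimal.

Now set
$$u(x)=h^{-2}(f^\star-f)(hx)-\kappa\log\mu(hx).$$
After fixing the constant, $\|u\|_\infty=o(n^2)$. Near the graph of $T$ the periodic cost is attained by a unique lift. All other lifts carry exponentially small mass, and admissibility gives
$$\mathcal N_\nu[\varphi_0+u]=\mu_0+O(h^2). \tag{2.1}$$
We must prove that $\operatorname{osc}u\le Ch^{-1/2-b}$.

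### 2.2. Comparison with the Monge–Ampère equation

**Lemma 5** (Comparison). *Fix $K$ and let $r$ be large. Assume $K^{-1}\le\mathcal N[\Phi]\le K$ and*
$$K^{-1}|x|^2-Kr^2\le\Phi(x)\le K(|x|^2+r^2)\quad\text{on }\mathbb Z^d. \tag{2.2}$$
*Let $w$ be convex and $Kr$-Lipschitz on the closed ball $B_r$, with $\det D^2w=\Delta\in[K^{-1},K]$ in the Alexandrov s- ense. Choose a sign, put $z=\pm(\bar\Phi-w)$, and let $r^{-1/2}\le\tau\le K$. If $z\le0$ on $\partial B_r$ and $\pm(\mathcal N[\Phi]-\Delta)\ge\tau$ at the lattice points of $\{z>0\}$, then $z\le Cr\tau^{-1}\log r$.*

*Proof.* By convexity and (2.2), $\bar\Phi$ is $Cr$-Lipschitz on $B_{2r}$. Call $(x,y)$ *significant* if $p_y(x)\ge e^{-r}$. By (2.2), when one of $x,y$ is $O(r)$, the weight $p_y(x)$ has Gaussian decay in the other beyond a multiple of $r$. So the non-significant pairs in any such row or column have total mass at most $e^{-r/2}$.

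For a significant pair with $|y|\le Cr$, rounding to the lattice gives
$$x\cdot y-\bar\Phi(x)\ge x'\cdot y-\bar\Phi(x')-Cr\quad\text{for all }x'\in B_r. \tag{2.3}$$
Let $y'$ lie in the unit cube centered at $y$, and let $x'$ maximize $x'\cdot y'-w(x')$ on $B_r$. For $x\in B_r$, inequality (2.3) implies
$$(\bar\Phi-w)(x')\ge(\bar\Phi-w)(x)-Cr. \tag{2.4}$$

Let $E_t=\{z>t\}$, with $t$ larger than a suitable multiple of $r$. The number of its lattice points lies between $|E_{t+Cr}|$ and $|E_{t-Cr}|$.

For the sign $+$, the unit cube of any significant partner of a point of $E_t$ lies in $\partial w(E_{t-Cr})$, by (2.4). Each $y$ has mass one, so
$$(\Delta+\tau)|E_{t+Cr}|\le\Delta|E_{t-Cr}|+Cr^de^{-r/2}.$$

For the sign $-$, at least $\Delta|E_t|$ unit cubes meet $\partial w(E_t)$. Let $y$ be the center of one of them, $x'\in E_t$ a corresponding point, and $x$ a significant partner of $y$. If $x\notin B_r$, concavity gives (2.3), hence (2.4), at the point where $[x',x]$ meets $\partial B_r$. This contradicts $z\le0$ there. Thus $x\in E_{t-Cr}$, and
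$$\Delta|E_t|\le(\Delta-\tau)|E_{t-2Cr}|+Cr^de^{-r/2}.$$

In both cases, once $|E_t|\ge1$, lowering $t$ by $Cr$ multiplies the volume by at least $1+c\tau$. We have $|E_t|\ge1$ for $t=\max z-Cr$, and always $|E_t|\le Cr^d$. This allows only $C\tau^{-1}\log r$ steps. □

**Definition 2** (Regular potentials). $\Phi$ is *regular*, with constant $K$, if for every $x\in\mathbb Z^d$ there is $y_x\in\mathbb R^d$ such that
$$K^{-1}|k|^2-K\le\Phi(x+k)-\Phi(x)-y_x\cdot k\le K|k|^2+K\quad\text{for all }k\in\mathbb Z^d.$$
These potentials form a convex set.

**Proposition 6** (Regularity). *In either setting, assume $\|u\|_\infty=o(S^2)$ and $\mathcal N_\nu[\varphi_0+u]=\mu_0+O(S^{-1/3})$. For large $S$, the potential $\Phi=\varphi_0+u$ is regular, with a constant independent of $S$.*

*Proof.* Translating $x$, or subtracting an affine function from $\Phi$, only translates the lattices. We may thus work at $x=0$. Put $\Delta=\mathcal N[\Phi](0)$ and $r_j=\sigma^j\epsilon S$, where $\sigma$ and $\epsilon$ are small constants. We construct quadratic polynomials $q_j$ with $\det D^2q_j=\Delta$ such that the errors
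$$e_j=r_j^{-2}\sup_{B_{r_j}}|\bar\Phi-q_j|$$
have a small sum.

For $q_0$, take the Taylor polynomial of $\varphi_0$ and correct its determinant. The correction is $O(\epsilon)$, because $\nu_0$ varies by $O(\epsilon)$ over the significant partners of $0$. Thus $e_0\le C\epsilon$ for large $S$.

Suppose that (2.2) holds at radius $r_j$ after subtracting the affine part of $q_j$. The significant partners of $B_{r_j}$ lie in a ball of radius $Cr_j$, and $\mu_0,\nu_0$ are $C/S$-Lipschitz. Hence
$$|\mathcal N[\Phi]-\Delta|\le\tau_j:=C(r_j/S+r_j^{-1/3})\quad\text{on }B_{r_j}.$$

Let $w$ and $w_\pm$ solve the Dirichlet problems in $B_{r_j}$ with boundary values $\bar\Phi$ and determinants $\Delta$ and $\Delta\pm2\tau_j$. The barrier $\bar\Phi+C(|x|^2-r_j^2)$ and convexity show that they are $Cr_j$-Lipschitz. The comparison principle gives $|w_\pm-w|\le C\tau_jr_j^2$ and $|w-q_j|\le e_jr_j^2$. Lemma 5, applied to $w_\pm$, gives $|\bar\Phi-w|\le C\tau_jr_j^2$.

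For small $e_j$, the Pogorelov, Evans–Krylov and Schauder estimates (see [Figalli, 2017]) give
$$|D^i(w-q_j)|\le Ce_jr_j^{2-i}\quad\text{on }B_{r_j/2},\quad i\le3. \tag{2.5}$$
Let $q_{j+1}$ be the second order Taylor polynomial of $w$ at $0$. Then
$$e_{j+1}\le C\sigma e_j+C\sigma^{-2}\tau_j.$$

Choose $\sigma$ with $C\sigma\le\frac12$, and stop when $r_j$ reaches a large constant $r_*$. Then $\sum e_j\le C_\sigma(\epsilon+r_*^{-1/3})$, which we make small compared with $\sigma^2$. By (2.5), all the Hessians $D^2q_j$ stay close to $D^2q_0$.

It remains to propagate (2.2). On the annulus $B_{r_i}\setminus B_{r_{i+1}}$, $i\le j$, the difference between $\bar\Phi$ and the affine part of $q_{j+1}$ is
$$\tfrac12x\cdot D^2q_i\,x+O\big(\sigma^{-2}|x|^2\max_l e_l\big).$$
Outside $B_{r_0}$ we use the bounds on $D^2\varphi_0$. This gives (2.2) at radius $r_{j+1}$ with a fixed $K$. At the last radius, (2.2) is the assertion. □

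### 2.3. Conductances and fluxes

From now on $\nabla$ is the forward difference gradient and $\nabla^*$ its adjoint. Let $\Gamma_{x',x}$ be the unit flow along the path from $x'$ to $x$ that changes the coordinates in order. Then $\nabla^*\Gamma_{x',x}=\delta_x-\delta_{x'}$.

We call *elliptic* an operator
$$\mathcal Lz(x)=\sum_{x'}a(x,x')(z(x)-z(x'))$$
with $a$ symmetric, $0\le a(x,x')\le Ce^{-c|x-x'|^2}$, and $a\ge c$ on nearest neighbors. We can write
$$\mathcal L=\nabla^*\mathfrak a\nabla,\qquad \mathfrak a=\tfrac12\sum_{x,x'}a(x,x')\,\Gamma_{x',x}\otimes\Gamma_{x',x}.$$
The operator $\mathfrak a$ has Gaussian off-diagonal decay, and $c\le\mathfrak a\le C$ on $\ell^2$.

**Lemma 7** (Ellipticity). *Let $\Phi$ be regular.*

*(i) We have $p_y(x)\le Ce^{-c|y-y_x|^2}$. There are centers $x_y$, with boundedly many $y$ per site, such that $|y-y_{x_y}|\le C$ and $p_y(x)\le Ce^{-c|x-x_y|^2}$.*

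*(ii) The derivative of $\mathcal N_\nu$ at $\Phi$ is minus an elliptic operator. If $\Phi'$ is also regular and $\Phi'-\Phi$ is bounded, then $\mathcal N_\nu[\Phi]-\mathcal N_\nu[\Phi']=\mathcal L(\Phi'-\Phi)$ with $\mathcal L$ elliptic.*

*(iii) A sum over $y$ of signed measures of mass zero, bounded by $He^{-c|x-x_y|^2}$, equals $\nabla^*F$ with $|F|\le CH$.*

*Proof.* (i) Bound $p_y(x)$ by $p_y(x)/p_y(x+k)$, with $k$ nearest to $(y-y_x)/2K$. Regularity also gives $|y_x-y_{x'}|\ge c|x-x'|-C$. Let $x_y$ minimize $|y-y_x|$. The minimum is bounded because $p_y$ has mass one.

(ii) The conductances are $\kappa^{-1}\sum_y\nu_0(y)p_y(x)p_y(x')$. Their upper bound follows from (i). For the lower bound, keep only the $y$ nearest to $y_x$. For the second assertion, integrate along the segment from $\Phi$ to $\Phi'$.

(iii) Route each measure to its center with the flows $\Gamma$. □

Fix an even Schwartz function $\rho$ of integral one, with Fourier transform supported in a sufficiently small ball. Poisson summation gives $\sum_x\rho(x-t)=1$ and $\sum_x(x-t)\rho(x-t)=0$. Define the flux
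$$J[\Phi]=\sum_y\nu_0(y)\sum_{x,x'}p_y(x)\,\rho(x'-\bar x_y)\,\Gamma_{x',x}.$$
Then
$$\mathcal N_\nu[\Phi]=\mu_0+\nabla^*J[\Phi]+O(h^2), \tag{2.6}$$
with no remainder in the cell setting.

To check this, expand $\nu_0(y)\rho(x-\bar x_y)$ in powers of $h$, in the variable $y-D\varphi_0(x)$. The terms of orders zero and one are band-limited, so their lattice sums equal their integrals. The first integral is $\mu_0(x)$, and the second vanishes by oddness.

### 2.4. Linear estimates

Let $Q_r$ denote a lattice cube of radius $r$, and set
$$\omega_z(r)=r^{-1}\sup_{Q_r}\operatorname{osc}_{Q_r}z,$$
the supremum being over all centers. For $1\le r\le L$ we have $\omega_z(r)\le(L/r)\omega_z(L)$ and $\omega_z(L)\le C\omega_z(r)$.

We use the De Giorgi–Nash theorem for chains of unbounded range [Bass and Kumagai, 2008], in the following form. There are $\alpha\in(0,1)$ and $C$, depending only on $d$ and the ellipticity constants, such that
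$$\mathcal Lz=0\text{ in }Q_L\quad\Longrightarrow\quad\operatorname{osc}_{Q_r}z\le C(r/L)^\alpha\sup_{\mathbb Z^d}|z|\quad(1\le r\le L). \tag{2.7}$$

**Lemma 8** (Linear estimates). *Let $\mathcal L$ be elliptic, and let $z$ be bounded with $\mathcal Lz=\nabla^*F+s$.*

*(a) For $1\le r\le L$,*
$$r\omega_z(r)\le C(r/L)^\alpha L\omega_z(L)+C(L\|F\|_\infty+L^2\|s\|_\infty).$$

*(b) For some $p>2$, the $L^p$ mean of $\nabla z$ on any $Q_r$ is at most $C(\omega_z(r)+\|F\|_\infty+r\|s\|_\infty)$.*

*(c) If $s=-R^{-2}z$ with $R$ large, then $\|z\|_\infty\le CR\|F\|_\infty$.*

*(d) If everything is $n$-periodic and $p>d$, then*
$$\operatorname{osc}z\le C_p\big(n\,(\operatorname{mean}|F|^p)^{1/p}+n^2\|s\|_\infty\big).$$

*Proof.* Nonnegativity of the conductances gives $\langle\mathcal Lz,(z-t)_+\rangle\ge c\|\nabla(z-t)_+\|_2^2$. The level set iteration of [Stampacchia, 1965] therefore applies. It proves (d) for $d\ge2$. In every dimension it bounds the solution vanishing outside $Q_L$ by $C(L\|F\|_\infty+L^2\|s\|_\infty)$.

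For (d) with $d=1$, absorb $s$ into $F$, so that $\mathfrak a\nabla z=F+t$ with $t$ constant. The inverse of $\mathfrak a$ has exponential off-diagonal decay [Jaffard, 1990], hence is bounded on $\ell^1$. From $\sum\nabla z=0$ and $\langle1,\mathfrak a^{-1}1\rangle\ge cn$ we get $n|t|\le C\|F\|_1$. Thus $\|\nabla z\|_1\le C\|F\|_1$.

(a) Replace $z$ outside $Q_{2L}$ by its value at the center. This changes $\mathcal Lz$ in $Q_L$ by $O(e^{-cL^2}L\omega_z(L))$. Subtract the solution vanishing outside $Q_L$ and apply (2.7).

(b) We follow [Meyers, 1963]. Normalize $\mathfrak a\le1$. The operator $\nabla(t^{-2}+\nabla^*\nabla)^{-1}\nabla^*(1-\mathfrak a)$ has norm at most $1-c$ on $\ell^2$. It is bounded on $\ell^4$ uniformly in $t$, by the Marcinkiewicz multiplier theorem. By interpolation it is a contraction on some $\ell^p$ with $p>2$. So, for $w\in\ell^p$, the equation $\mathcal Lw=\nabla^*G+g$ implies
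$$\|\nabla w\|_p\le C(\|G\|_p+t\|g\|_p+t^{-1}\|w\|_p).$$
Normalize $z(0)=0$ and take $w=\chi_rz$, where $\chi_r=(1+|x|/r)^{-d-2}$. The commutator of $\mathcal L$ and $\chi_r$ contributes a flux of norm at most $Cr^{-1}\|\chi_rz\|_p$ and a source of norm at most $Cr^{-1}\|\chi_r\nabla z\|_p$. The latter is absorbed when $t/r$ is a small constant.

(c) Test with $\chi_{KR}^2z$, for a large constant $K$. This bounds the quadratic mean of $z$ on every $Q_R$ by $CR\|F\|_\infty$. In (a), take $L/R$ and $r/L$ to be small constants. This gives $\operatorname{osc}_{Q_r}z\le\frac12\|z\|_\infty+CR\|F\|_\infty$, and the two bounds prove (c). □

**Remark 1** (Without transversality). By proposition 6 and lemma 7(i), the non-saturated domain for $\lambda=\varepsilon=\kappa h^2$ has $O(N\log^{d/2}N)$ points. By (2.1), (2.6) and lemma 8(d), $\operatorname{Err}(f)=O(h)$. Both statements hold for all smooth positive data.

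## 3. THE CELL PROBLEM

### 3.1. The corrector

**Lemma 9** (Corrector). *In the cell setting, for large $R$, the equation*
$$\mathcal N[\tfrac12x\cdot Ax+u]=\det A+R^{-2}u \tag{3.1}$$
*has a unique bounded solution. It has the form $u_\theta(x)=U_A(\theta+Ax)$, with $U_A$ smooth and even on $\mathbb T^d$. The potential $\frac12x\cdot Ax+u_\theta$ is regular, and $\|U_A\|_\infty\le CR$.*

*Proof.* The constants $R^2(\inf\mathcal N[\varphi_0]-\det A)$ and $R^2(\sup\mathcal N[\varphi_0]-\det A)$ are a subsolution and a supersolution. On bounded sets, and for small $t$, the map
$$u\mapsto u+t\,(\mathcal N[\varphi_0+u]-\det A-R^{-2}u)$$
is an order preserving contraction of $\ell^\infty$. This gives existence, uniqueness, $|u|\le CR^2$ and $c\le\mathcal N\le C$. Uniqueness implies $u_\theta(x+k)=u_{\theta+Ak}(x)$ and $u_{-\theta}(-x)=u_\theta(x)$. The implicit function theorem gives smoothness in $\theta$.

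Suppose that $H=\|u\|_\infty\ge R^{5/3}$. Center the lattice so that $\pm u(0)\ge H-1$. Apply lemma 5 with $r$ a large constant multiple of $R$, and
$$w=\tfrac12x\cdot Ax\pm H\big(\tfrac12+|x|^2/r^2\big).$$
At the lattice points of $\{z>0\}$ we have $\pm u\ge H/2-C$, so (3.1) allows $\tau=H/4R^2$. The lemma gives $H^2\le CR^3\log R$, a contradiction.

Thus $\|u\|_\infty\le R^{5/3}$, and proposition 6 gives regularity. By lemma 7(ii) and (2.6),
$$(R^{-2}+\mathcal L)u=\nabla^*J[\varphi_0] \tag{3.2}$$
with $\mathcal L$ elliptic and $J[\varphi_0]$ bounded. Lemma 8(c) finishes the proof. □

### 3.2. Almost periods

Fix $b\in(0,1)$ and put $\eta=R^{-b}$. An *almost period* is an integer $q\in[1,\eta R]$ such that all entries of $qA$ are within $\eta$ of integers.

**Lemma 10** (Almost Lipschitz estimate). *Let $z$ be bounded and solve $(R^{-2}+\mathcal L)z=\nabla^*F$, with $\mathcal L$ elliptic and $|F|\le C$. For each almost period $q$ and basis vector $e$, assume that $\zeta=z(\cdot+qe)-z$ solves*
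$$(R^{-2}+\mathcal L')\zeta=\nabla^*F'$$
*with $\mathcal L'$ elliptic. Assume that the quadratic mean of $F'$ on every $Q_q$ is at most $C+o(1)\omega_z(q)$, uniformly as $R\to\infty$. Then $\|\nabla z\|_\infty\le R^{(2d^2+3)b}$ for large $R$.*

*Proof.* Write $\omega=\omega_z$. By lemma 8(c), $|z|\le CR$. In particular $\omega(r)\le C$ for $r\ge R$.

*(Step A) Most scales contain an almost period.* Call $j$ *bad* if $3^{j+1}\le\eta R$ and $[3^j,3^{j+1}]$ contains no almost period. Let $V_j$ be the volume, in $\mathbb T^{d\times d}$, of the $\eta/2$-neighborhood of $\{qA:0\le q<3^j\}$ for the maximum norm.

If $j$ is bad, this neighborhood is disjoint from its translate by $2\cdot3^jA$, so $V_{j+1}\ge2V_j$. Since $V_0=\eta^{d^2}$, there are at most $d^2b\log_2R$ bad scales.

*(Step B) A gain at each almost period.* We claim that, for every fixed integer $\Lambda$ and large $R$,
$$\omega(q)\le C_1\omega(\Lambda q)+C_\Lambda, \tag{3.3}$$
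with $C_1$ independent of $\Lambda$.

Translating by multiples of $q$ shows that $Kq\,\omega(Kq)\le q\,\omega(q)+CK\max_e\|\zeta\|_\infty$. Use this in lemma 8(a), with $r=q$, $L=Kq$ and $K$ a large constant. We obtain
$$\omega(q)\le Cq^{-1}\max_e\|\zeta\|_\infty+C. \tag{3.4}$$

Next take $L=K\Lambda q$. Let $\zeta_0$ be $\mathcal L'$-harmonic in $Q_L$ and equal to $\zeta$ outside. For large $K$, the maximum principle and (2.7) give
$$\operatorname{osc}_{Q_{2\Lambda q}}\zeta_0\le\tfrac12\|\zeta\|_\infty.$$
The energy and Poincaré inequalities bound the quadratic mean of $\zeta-\zeta_0$ on $Q_L$ by $C_\Lambda q(1+o(1)\omega(q))$. Lemma 8(a), applied to $z$, bounds the oscillation of $\zeta$ on cubes of radius $\epsilon q$ by $C\epsilon^\alpha q\,\omega(q)+Cq$. Averaging over these small cubes yields
$$\operatorname{osc}_{Q_{\Lambda q}}\zeta\le\tfrac12\|\zeta\|_\infty+(C\epsilon^\alpha+o(1))\,q\,\omega(q)+C_{\Lambda,\epsilon}\,q.$$

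The average of $\zeta(x+iqe)$ over $0\le i<\Lambda$ telescopes, and its absolute value is at most $q\,\omega(\Lambda q)$. Therefore
$$q^{-1}\|\zeta\|_\infty\le2\omega(\Lambda q)+(C\epsilon^\alpha+o(1))\,\omega(q)+C_{\Lambda,\epsilon}.$$
Insert this in (3.4) and choose $\epsilon$ small. This proves (3.3).

*(Step C) Iteration.* Choose $\Lambda$ to be a power of $3$, with $\Lambda^b$ larger than a suitable multiple of $C_1$. Move from scale $1$ to scale $R$. Use (3.3) whenever the current triadic interval contains an almost period, and use $\omega(r)\le3\omega(3r)$ otherwise.

The first kind of step costs $CR^b$ in total. The bad scales cost at most $R^{d^2b\log_23}$, and the scales above $\eta R$ cost $CR^b$. The additive constants contribute a further factor $O(\log R)$. □

### 3.3. Smoothness in the phase

For a function $U$ on $\mathbb T^d$, put $\nabla_AU=(U(\cdot+Ae_i)-U)_{i\le d}$.

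**Proposition 11** (Uniform smoothness). *For every $b>0$, every integer $l$ and all large $R$, uniformly in $A$,*
$$\|\nabla_AU_A\|_{C^l}\le R^b,\qquad\|U_A\|_{C^l}\le R^{1+b}.$$

*Proof.* *(Step A) The corrector.* Let $q$ be an almost period. Then $u_\theta(\cdot+qe)=u_{\theta'}$ with $|\theta'-\theta|\le C\eta$. The derivative of $p_y$ in $y$ has mass zero. By lemma 7, $v=u_{\theta'}-u_\theta$ therefore solves
$$(R^{-2}+\mathcal L')v=\nabla^*F',\qquad|F'|\le C\eta. \tag{3.5}$$
Together with (3.2), this allows us to apply lemma 10. Since $b$ is arbitrary,
$$\|\nabla u_\theta\|_\infty\le R^{o(1)}. \tag{3.6}$$

*(Step B) The linearized equation.* Let $-\mathcal L_\theta$ be the derivative of $\mathcal N$ at the solution. We claim that bounded solutions of $(R^{-2}+\mathcal L_\theta)z=\nabla^*F$ satisfy
$$\|\nabla z\|_\infty\le R^{o(1)}\|F\|_\infty. \tag{3.7}$$

Fix $b$, and take $q,\theta',v$ as above. By (3.6), $\|v\|_\infty\le qR^{o(1)}$. Apply lemma 8(a) to (3.5), with $r=q$ and $L=q\eta^{-1/2}$. Since $L^2R^{-2}\le\eta$, this gives $\omega_v(q)\le R^{o(1)}\eta^{\alpha/2}=o(1)$. By lemma 8(b), the mean of $|\nabla v|$ on every $Q_q$ is $o(1)$.

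Differentiating the conductances along the segment from $(\theta,u_\theta)$ to $(\theta',u_{\theta'})$ gives
$$|a_\theta-a_{\theta'}|(x,x')\le Ce^{-c|x-x'|^2}\min\Big(1,\ \eta+\sum_ke^{-c|k|^2}|\nabla v(x+k)|\Big).$$
The last factor is $o(1)$ in every finite $L^p$ mean on these cubes.

Normalize $\|F\|_\infty=1$. The difference $z(\cdot+qe)-z$ solves the equation with operator $\mathcal L_\theta$ and flux
$$F(\cdot+qe)-F+(\mathfrak a_\theta-\mathfrak a_{\theta'})\nabla z(\cdot+qe).$$
By Hölder's inequality and the exponent $p>2$ of lemma 8(b), the quadratic mean of this flux on $Q_q$ is at most $C+o(1)\omega_z(q)$. Lemma 10 proves (3.7).

*(Step C) Higher derivatives.* Differentiate (3.1) $l$ times in $\theta$. The highest derivative appears as $(R^{-2}+\mathcal L_\theta)\partial_\theta^lu_\theta$. For each $y$, the remaining terms form a measure of mass zero. It is bounded by $e^{-c|x-x_y|^2}$ times a polynomial in the norms $\|\nabla\partial_\theta^iu_\theta\|_\infty$ with $i<l$. Lemma 7(iii), estimate (3.7) and lemma 8(c) give the result by induction. □

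## 4. THE UPPER BOUND

Fix a small $b>0$, and set
$$R=h^{-10},\qquad M=h^{-b},\qquad\delta(A)=\min_{0<|k|\le M}\operatorname{dist}(Ak,\mathbb Z^d).$$
In this section, $X\lesssim Y$ means $|X|\le h^{-Cb}Y$ for small $h$, with $C$ independent of $b$. We subtract from $U_A$ its mean, which does not change $p_y$.

We shall use the following *locality* property. Suppose that $\varphi_0+u$ is regular and $|\nabla u|\le M^{1/2}$. Lemma 7(i) gives $|x_y-\bar x_y|\le CM^{1/2}$. Up to $O(h^5)$, the flux at $x$ is then a sum of $M^C$ terms involving only the cube $Q_M$ centered at $x$. In particular $J\lesssim1$. If the potential on this cube (modulo constants), the points $\bar x_y$ and the weights $\nu_0$ change by at most $t\ge h^5$, the flux changes by $\lesssim t$.

### 4.1. The flux corrector

The flux of the cell solution has the form $J_A(\theta+Ax)$. It satisfies $\nabla_A^*J_A=O(R^{-1})$ and
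$$\int_{\mathbb T^d}J_A=0. \tag{4.1}$$
To see (4.1), combine the integral in $\theta$ with the sum over $y$, and substitute $y=At$. The result is $\det A$ times the integral over $t\in\mathbb T^d$ of the mean of $x-t$ for the weights
$$\exp\Big(-\tfrac1\kappa\big[\tfrac12(x-t)\cdot A(x-t)+U_A(A(x-t))\big]\Big).$$
This mean is odd in $t$, because $U_A$ is even.

By proposition 11, each $C^l$ norm of $J_A$ is at most $h^{-o(1)}$. The Fourier modes $|k|>M$ of $U_A$ and $J_A$ therefore contribute $O(h^{20})$ in $C^1$.

Let $\sigma_i(k)=e^{2\pi\mathrm i(Ak)_i}-1$ be the symbol of $\nabla_A$. Define an antisymmetric matrix field $\Xi_A$, with modes $0<|k|\le M$, by
$$\widehat\Xi_{ij}=\frac{\widehat J_i\sigma_j-\widehat J_j\sigma_i}{|\sigma|^2}.$$
On these modes $|\sigma|\ge c\,\delta(A)$. Using (4.1), we find for $\delta=\delta(A)\ge h$ that
$$\|U_A\|_{C^1}+\|\Xi_A\|_{C^1}\lesssim\delta^{-1},\qquad J_A=\nabla_A^*\Xi_A+O(h^5). \tag{4.2}$$
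Here the divergence is taken on the second index.

**Lemma 12** (Dependence on the Hessian). *If $\delta=\delta(A)\ge h^{1/2}$ and $|A'-A|\le CMh$, then*
$$\|U_A-U_{A'}\|_\infty+\|\Xi_A-\Xi_{A'}\|_\infty\lesssim h\delta^{-2}.$$

*Proof.* We have $\delta(A')\ge\delta/2$. Consider the potential $\frac12x\cdot Ax+U_{A'}(\theta+Ax)$. By (4.2), at displacement $k$ from any site it differs from a cell solution for $A'$, up to an affine function, by $\lesssim h\delta^{-1}(|k|+|k|^2)$. It is therefore regular. By locality, its flux differs from $J_{A'}$ by $\lesssim h/\delta$.

Antisymmetry gives $\nabla_A^*\nabla_A^*\Xi_{A'}=0$, and (4.2) gives $J_{A'}-\nabla_A^*\Xi_{A'}\lesssim h/\delta$. By lemma 7(ii), $W=U_A-U_{A'}$ thus satisfies
$$\mathcal LW=\nabla_A^*F+O(R^{-1}),\qquad F\lesssim h/\delta.$$
The conductances of $\mathcal L$ depend only on $\theta+Ax$ and $x'-x$. Multiplying by $W$ and integrating in $\theta$ gives $\|\nabla_AW\|_{L^2}\lesssim h/\delta$.

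Only $O(M^d)$ modes matter, so $\|\nabla_AW\|_\infty\lesssim h/\delta$ and $\|W\|_\infty\lesssim h/\delta^2$. Locality then gives $J_A-J_{A'}\lesssim h/\delta$. Finally, the multiplier $\sigma/|\sigma|^2$ changes by $\lesssim h/\delta^2$ between $A$ and $A'$. □

### 4.2. Proof of the upper bound in theorem 1

Return to the grid setting and put
$$A(x)=D^2\varphi(hx),\qquad\theta(x)=T(hx)/h\ \bmod\mathbb Z^d,\qquad\delta(x)=\delta(A(x)).$$
The function $\delta$ is $CMh$-Lipschitz. Let $\delta_0=h^{1/2-C_2b}$, with $C_2$ a large constant. Let $\chi=\chi_0(\delta/\delta_0)$, where $\chi_0$ is Lipschitz with values in $[0,1]$, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Define the periodic fields
$$\tilde u=\chi\,U_{A(x)}(\theta(x)),\qquad\tilde\Xi=\chi\,\nu(T(hx))\,\Xi_{A(x)}(\theta(x)).$$

If $\delta(x)<\delta_0/2$, both fields vanish on the cube $Q_M$ centered at $x$. Otherwise, (4.2) and lemma 12 give, for $|k|_\infty\le M$,
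$$\tilde u(x+k)-\chi(x)\,U_{A(x)}(\theta(x)+A(x)k)\lesssim h\,\delta(x)^{-2}. \tag{4.3}$$
The analogous estimate holds for $\tilde\Xi$. We fix $C_2$ so that these errors are $o(1)$. Proposition 11 then gives $|\nabla\tilde u|\le h^{-o(1)}$.

The potential $\tilde\Phi=\varphi_0+\tilde u$ is regular. On $Q_M$ it is, up to an affine function and $o(1)$, a convex combination of a quadratic form and a cell solution. Outside $Q_M$, the increments of $\tilde u$ and the correction to the slope contribute at most $h^{-o(1)}|k|=o(|k|^2)$.

Put $F=J[\tilde\Phi]-\nabla^*\tilde\Xi$. By antisymmetry, $\nabla^*F=\nabla^*J[\tilde\Phi]$. Where $\chi=1$, both terms of $F$ differ from $\nu(T(hx))J_{A(x)}(\theta(x))$ by $\lesssim h\delta^{-2}$. This follows from locality, (4.2) and (4.3). Elsewhere $F\lesssim1$. Hence
$$F\lesssim\min(1,h\delta^{-2}). \tag{4.4}$$

By (T), for $t\ge h^{1/2}$ the proportion of sites with $\delta\le t$ is $\lesssim t^d$. Summing (4.4) over dyadic values of $t$, with $p=d+b$, we get
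$$\operatorname{mean}|F|^p\lesssim h^{d/2},\qquad\text{hence}\qquad(\operatorname{mean}|F|^p)^{1/p}\lesssim h^{1/2}.$$

The true potential $\varphi_0+u$ is regular by proposition 6. Equations (2.1) and (2.6), with lemma 7(ii), give
$$\mathcal L(u-\tilde u)=\nabla^*F+O(h^2),$$
where $\mathcal L$ is elliptic and periodic. By lemma 8(d), $\operatorname{osc}(u-\tilde u)\lesssim h^{-1/2}$. By (4.2), $\tilde u\lesssim h^{-1/2}$. Thus $\operatorname{Err}(f)\le h^{3/2-Cb}$, and $b$ is arbitrary. □

## 5. THE LOWER BOUND

We prove theorem 2, which also completes theorem 1. This section does not use ellipticity.

Let $\xi_0$ be a critical point of $\partial_1f^\star$. Put $A_0=D^2\varphi(\xi_0)$ and $B=D^2\partial_1\varphi(\xi_0)$. Then $A_0e_1=e_1$, so by symmetry $A_0$ is block diagonal.

Under (T), the matrix $B$ is invertible. Otherwise the set $\{|D^2\varphi\,e_1-e_1|\le Cs\}$ would contain a box with sides $s,\dots,s,\sqrt s$. We assume from now on that $B$ is invertible.

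Set $r=h^{-1/2}$. Suppose, for a contradiction, that $\operatorname{Err}(f)=o(h^{3/2})$ along a sequence. We may assume that $\kappa=\varepsilon/h^2\to\kappa_\infty\in[0,\bar\kappa]$.

Lift $\gamma$ to $\mathbb Z^d\times\mathbb Z^d$ and scale it so that its marginals are $\mu_0+O(h^2)$ and $\nu_0+O(h^2)$. Let
$$\mathcal C(x,y)=\varphi_0(x)+\varphi_0^*(y)-x\cdot y\asymp|x-\bar x_y|^2.$$
For $\kappa>0$, the law of $y$ given $x$ is $\exp((v(x)+w(y)-\mathcal C)/\kappa)$. For $\kappa=0$, we have $v\oplus w\le\mathcal C$ with equality on the support. In both cases our assumption gives $\|v\|_\infty=o(r)$ after fixing a constant. The second marginal then gives $\|w\|_\infty=o(r)$.

Choose $\ell\to\infty$ with $\ell=o(r)$ and $\|v\|_\infty+\|w\|_\infty=o(\ell)$. Pairs with $|x-\bar x_y|>\ell$ have Gaussian tails and are negligible below.

For a law $\pi$ of $(X,Y)$, put
$$\mathcal F(\pi)=\mathbb E\,\mathcal C(X,Y)-\kappa H(Y|X),$$
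where $H$ is Shannon entropy. By Gibbs' inequality, $\mathcal F(\pi)\ge\mathbb E[v(X)+w(Y)]$. Equality holds when $\pi$ is proportional to $\chi(x)\gamma(x,y)$ for a weight $\chi$. For such a $\pi$ and any competitor $\tilde\pi$,
$$\mathcal F(\pi)\le\mathcal F(\tilde\pi)+o(\ell)\big(\|\pi_X-\tilde\pi_X\|_1+\|\pi_Y-\tilde\pi_Y\|_1\big). \tag{5.1}$$

*(Step A) Bounded displacements.* Take $\chi=e^{-|x-x_c|/\ell}$ with any center $x_c$, and put $E=\mathbb E_\pi(1+\mathcal C)$. Then $\pi_Y$ is within $C\sqrt E/\ell$ in $\ell^1$ of the law proportional to $\chi(\bar x_y)\nu_0(y)$.

For the competitor, round the continuous optimal plan to the grids and weight it by $\chi$. It has $\mathcal F(\tilde\pi)\le C$, and its marginals are within $C\sqrt E/\ell$ of those of $\pi$. Since $\mathcal F(\pi)\ge E/2-C$, inequality (5.1) gives $E\le C$. Thus
$$\sum_{x\in Q}\sum_y\gamma(x,y)\,|x-\bar x_y|^2\le C|Q| \tag{5.2}$$
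for every cube $Q$ of radius at least $\ell$.

*(Step B) The displacement along the resonance.* Put $\theta_1(x)=\partial_1\varphi_0(x)-x_1$. Take a center with $|hx_c-\xi_0|=O(\sqrt h)$, and put $t=\theta_1(x_c)$. Let $\chi$ be a product of tent functions of radius $\ell$ centered at $x_c$.

Write $x=(x_1,x')$ and $y=(y_1,y')$. Since $\ell=o(r)$, on the relevant pairs we have
$$\bar x_y=x_c+A_0^{-1}(y-D\varphi_0(x_c))+o(1),$$
$$\mathcal C(x,y)=\tfrac12(y_1-x_1-t)^2+\mathcal C'(x',y')+o(1)(1+\mathcal C),$$
for a quadratic function $\mathcal C'$. The densities vary by $O(h\ell)=o(1/\ell)$. By (5.2), $\pi_X$ and $\pi_Y$ are therefore within $O(1/\ell)$ of product laws for this splitting. Their first factors are the tent and its translate by $t$.

Let the integer-valued variable $Z$ minimize
$$\tfrac12\mathbb E(Z-t)^2-\kappa H(Z). \tag{5.3}$$
For the competitor, draw $(X',Y')$, $X_1$ and $Z$ independently, the first two with their laws under $\pi$, and set $Y_1=X_1+Z$. Its marginals are within $O(1/\ell)$ of those of $\pi$. Under $\pi$,
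$$H(Y|X)\le H(Y_1-X_1)+H(Y'|X'),$$
and equality holds for the competitor. So (5.1) shows that, under $\pi$, the variable $Y_1-X_1$ minimizes (5.3) up to $o(1)$.

Away from half-integer $t$, the minimizer of (5.3) at $\kappa_\infty$ is unique. By compactness,
$$\mathbb E_\pi(\bar x_Y-X)_1=G(t)+o(1), \tag{5.4}$$
uniformly for $t$ at a fixed distance from the half-integers. For $\kappa_\infty>0$,
$$G(t)=\kappa_\infty\frac d{dt}\log\sum_{j\in\mathbb Z}e^{-(j-t)^2/2\kappa_\infty}.$$
For $\kappa_\infty=0$, $G(t)=\operatorname{round}(t)-t$. In both cases $G$ is periodic and not constant on $(-\frac12,\frac12)$. We choose a smooth periodic function $\psi$, vanishing near the half-integers, with $\int_0^1G\psi'=1$.

*(Step C) Conservation of mass.* Fix a large $\Lambda$, and define $z$ by
$$hx=\xi_0+\sqrt h\,(\Lambda B^{-1}e_1+z).$$
For $|z|\le1$ we have $\theta_1=\text{const}+\Lambda z_1+\frac12z\cdot Bz+o(1)$ in $C^2$. Let $\beta$ be smooth, supported in the unit ball and of integral one. Set $\zeta(x)=\Lambda^{-1}\beta(z)\psi(\theta_1)$. Then
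$$r\,D\zeta=\beta\,\psi'(\theta_1)\,e_1+O(1/\Lambda).$$

The sums $\sum_x\mu_0(x)\zeta(x)$ and $\sum_y\nu_0(y)\zeta(\bar x_y)$ approximate the same integral, with error $O_\Lambda(r^{d-2})$. Subtract them using the marginals of $\gamma$. Taylor's formula and (5.2) give
$$r^{-d}\sum_{x,y}\gamma(x,y)\;rD\zeta(x)\cdot(\bar x_y-x)=o(1).$$
By (5.2) and (5.4), the left side equals
$$\mu(\xi_0)\int\beta(z)\,(G\psi')(\theta_1)\,dz+O(1/\Lambda)+o(1)=\mu(\xi_0)+O(1/\Lambda)+o(1).$$
This is impossible for large $\Lambda$. □

## 6. ZERO TEMPERATURE AND THE CIRCLE PROBLEM

We prove theorem 3.

*(Step A) The data.* Take $\nu=1$ and $\mu=T'$, where $T$ is an odd increasing diffeomorphism with $T(\xi+1)=T(\xi)+1$ and
$$T(\tfrac14+t)=\tfrac14+2t+\sqrt{\varrho^2-t^2}\quad\text{for }|t|\le0.8\varrho.$$
For $\varrho=1/100$, choose the extension so that $T'$ has only nondegenerate critical points, with quadratic irrational critical values. A small perturbation away from the arc achieves this. For nearby $\varrho$, modify $T$ only near the arc and its mirror image, where $T''\ne0$.

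Condition (T) holds uniformly. If $|kT'-m|\le s\le c/|k|$, then $T'$ is at distance at least $c/k^2$ from its critical values, so $|T''|\ge c/|k|$. Summing over $m$ bounds the measure in (T) by $C|k|s$. This bound is trivial when $s\ge c/|k|$.

*(Step B) The discrete potential.* By symmetry there is an optimal plan invariant under reflection, and its lift is monotone. Give each target mass one. Let $m_x$ be the source mass from the middle of the atom at $0$ through the atom at $x$. The midpoint rule gives
$$m_x=nT(h(x+\tfrac12))+O(h).$$
Put $\Phi(x)=x^2/2-h^{-2}f(hx)$. By complementary slackness, $\Phi(x+1)-\Phi(x)$ lies between the last target of $x$ and the first target of $x+1$. It is thus within $\frac12$ of $m_x$, and equals $\operatorname{round}(m_x)$ unless $m_x$ is a half-integer.

*(Step C) Counting.* Let $R=\varrho n$ and $I=\lfloor R/\sqrt2\rfloor$. Since $n/4$ is a half-integer, we may write $x+\frac12=n/4+i$ with $i$ an integer. For $|i|\le I$,
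$$\Phi(x+1)-\Phi(x)=\tfrac n4+2i+\lfloor\sqrt{R^2-i^2}\rfloor+\tfrac12,$$
except for an error at most one when $|i^2+j^2-R^2|\le C$ for some integer $j$. By the divisor bound there are $O(n^b)$ exceptions. The increment of $\Phi-\varphi_0$ over this range is therefore
$$\sum_{|i|\le I}\big(\lfloor\sqrt{R^2-i^2}\rfloor+\tfrac12\big)-\int_{-I-1/2}^{I+1/2}\sqrt{R^2-t^2}\,dt+O(n^b).$$

The lattice points of the disc are covered by the strips $|i|\le I$ and $|j|\le I$. Their number is four times the sum above, minus $(2I+1)^2$. Likewise, the area of the disc is four times the integral, minus $(2I+1)^2$, up to $O(1)$. The increment is thus $P(R)/4+O(n^b)$, which proves the inequality.

Finally, every large $R$ can be written as $\varrho n$ with $n\equiv2\pmod4$ and $\varrho$ in our interval. □

## 7. CONCLUSION

For generic smooth data on the torus, entropic transport at any fixed positive ratio $\varepsilon/h^2$ has convergence exponent $3/2$, in every dimension. Berman's rate therefore does not extend to the endpoint used by sparse solvers. The exact linear program cannot have a better exponent.

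The result is asymptotic, and its constants depend on $\kappa$. For large $\kappa$, the function $G$ of section 5 has size $\kappa e^{-2\pi^2\kappa}$. That particular resonance should thus be invisible at feasible resolutions when $\kappa=4$, and should matter when $\kappa$ is small.

We have not removed the factor $h^{-b}$ for $\kappa>0$, and we have not proved the upper bound at $\kappa=0$. At $\kappa=0$ that factor cannot be replaced by a constant uniformly over the family of theorem 3, because $P(R)$ is not $O(R^{1/2})$ [Hardy, 1915]. Domains with boundary and other costs are not treated.

## REFERENCES

[Armstrong et al., 2021] Armstrong, S., Ferguson, S. J., and Kuusi, T. Homogenization, linearization, and large-scale regularity for nonlinear elliptic equations. *Comm. Pure Appl. Math.*, 74.

[Avellaneda and Lin, 1987] Avellaneda, M. and Lin, F.-H. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.*, 40.

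[Bass and Kumagai, 2008] Bass, R. F. and Kumagai, T. Symmetric Markov chains on $\mathbb Z^d$ with unbounded range. *Trans. Amer. Math. Soc.*, 360.

[Benamou and Martinet, 2020] Benamou, J.-D. and Martinet, M. Capacity constrained entropic optimal transport, Sinkhorn saturated domain out-summation and vanishing temperature. Preprint.

[Berman, 2020] Berman, R. J. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. *Numer. Math.*, 145. arXiv:1712.03082.

[Berman, 2021] Berman, R. J. Convergence rates for discretized Monge–Ampère equations and quantitative stability of optimal transport. *Found. Comput. Math.*, 21.

[Caffarelli, 1990] Caffarelli, L. A. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.*, 131.

[Chizat et al., 2020] Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., and Peyré, G. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 33.

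[Cordero-Erausquin, 1999] Cordero-Erausquin, D. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris*, 329.

[Figalli, 2017] Figalli, A. *The Monge–Ampère Equation and Its Applications*. European Mathematical Society.

[Goldman et al., 2021] Goldman, M., Huesmann, M., and Otto, F. Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.*, 74.

[Gvalani and Koch, 2026] Gvalani, R. S. and Koch, L. Sparsity and uniform regularity for regularised optimal transport. arXiv:2601.05130.

[Hardy, 1915] Hardy, G. H. On the expression of a number as the sum of two squares. *Quart. J. Math.*, 46.

[Jaffard, 1990] Jaffard, S. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7.

[Kozlov, 1978] Kozlov, S. M. Averaging differential operators with almost periodic, rapidly oscillating coefficients. *Mat. Sb.*, 107.

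[Li and Nochetto, 2021] Li, W. and Nochetto, R. H. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.*, 41.

[Meyers, 1963] Meyers, N. G. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 17.

[Moser and Struwe, 1992] Moser, J. and Struwe, M. On a Liouville-type theorem for linear and nonlinear elliptic differential equations on a torus. *Bol. Soc. Brasil. Mat.*, 23.

[Niu and Zhuge, 2024] Niu, W. and Zhuge, J. Uniform Calderón–Zygmund estimates in multiscale elliptic homogenization. Preprint.

[Schmitzer, 2019] Schmitzer, B. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM J. Sci. Comput.*, 41. arXiv:1610.06519.

[Stampacchia, 1965] Stampacchia, G. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15.

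[Wang, 2026] Wang, G. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.
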